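# Corrected quantile normalization for smooth density curves: exact pointwise minimax risk and a sharp threshold for the Gaussian limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile normalization averages the order statistics of $m$ samples of size $n$. Gallón, Loubes and Maza (2013) proved that it is an asymptotically Gaussian estimator of the structural quantile function when $m=o(n^2)$. We study a linear correction of the method at a fixed interior level. We assume second moments, mean-square regularity of order $3/2$ of the individual quantile curves, and $\log m=o(n)$. When the structural quantile function has a bounded derivative of integer order $s\ge2$ near the level, we find the asymptotic minimax quadratic risk with its exact constant. When it is bounded and analytic in a Bernstein ellipse of parameter $\rho$, there is a sharp transition at $\log m\sim\log\rho\,\sqrt{6n\log n}$. Below it, the corrected method has the same Gaussian limit as if the curves were observed. Above it, no estimator is uniformly $\sqrt m$-consistent.

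**Keywords:** Favard constant; Minimax risk; Normalization; Order statistics; Structural expectation; Wasserstein barycenter

## 1. Introduction

We are interested in recovering a reference distribution from $m$ samples of size $n$, each drawn from a randomly deformed copy of it. Microarray experiments are the standard example, since every array distorts the measured intensities in its own way. The quantile normalization of Bolstad et al. [4] builds the reference by sorting each array and averaging the sorted values rank by rank.

Gallón, Loubes and Maza [12] identified the target of this procedure with the structural expectation of [10], a Wasserstein barycenter in the sense of [1]. Their main result [12, Theorem 2] gives consistency and, for bounded centered data and $\sqrt m/n\to0$, a Gaussian limit at rate $\sqrt m$. The proof uses densities that are bounded below and have three bounded derivatives. The growth condition reflects a bias of order $1/n$, which averaging over arrays does not reduce.

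Risk bounds in Wasserstein distance were later obtained in [3,14]. Peng et al. [15] proved pointwise asymptotic normality for small samples under parametric assumptions. The closest work to ours is that of Bourarach, Heck and Patilea [5]. For densities on a compact interval, bounded below and bounded in $C^{s-1}$, they show that the minimax Wasserstein risk has order
$$m^{-1/2}+n^{-s}+(n\log 2m)^{-s/2}.$$
They attain it with sample L-moments [13]. The scale $\sqrt{n\log m}$ had already appeared for binomial mixtures [17]. These results determine the highest recoverable frequency of the target up to an unspecified factor.

In this paper we determine that factor for pointwise estimation. Suppose that the individual quantile curves have second moments and are regular of order $3/2$ in mean square at a level $\alpha\in(0,1)$, and that $\log m=o(n)$. If the $s$th derivative of the target is bounded by $L$ near $\alpha$, for an integer $s\ge2$, the minimax quadratic risk at $\alpha$ is equivalent to
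$$\frac Vm+\mathcal K_s^2L^2\left(\frac{\alpha(1-\alpha)}{n\,[\frac32\log n+\log^+(m/n^s)]}\right)^{s}.$$
Here $V$ bounds the variance between arrays and $\mathcal K_s$ is Favard's constant. For targets that are bounded and analytic in a Bernstein ellipse of parameter $\rho$, the factor enters an exponent. The Gaussian limit of [12] can then be retained for
$$m\le\rho^{(1-\eta)\sqrt{6n\log n}},\qquad \eta>0\text{ fixed},$$
and the constant $6$ cannot be increased for any estimator that works uniformly over the class.

As in [5,13], our estimator rests on unbiased estimation of polynomial integrals of a quantile function. Oscillating alternatives are classical in deconvolution [11], where exact constants with dominating bias were obtained in [6]. The new ingredients are a localized variance bound and a matching Hellinger bound for randomly shifted samples. Together they identify the number $3/2$ inside the bracket above.

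Section 2 gives the model. Section 3 defines the corrected method and states its Gaussian limit. Section 4 contains the two optimality theorems, and Section 5 concludes. Proofs are in Appendix A.

## 2. The warping model and the assumptions

As in [12], the $i$th sample has distribution function $F\circ H_i^{-1}$, where $H_1,\dots,H_m$ are i.i.d. increasing warping functions. Its quantile function is $q_i=H_i\circ F^{-1}$, so we may write
$$X_{i,j}=q_i(U_{i,j}),\qquad i=1,\dots,m,\quad j=1,\dots,n, \tag{1}$$
with i.i.d. uniform variables $U_{i,j}$ independent of the $q_i$. We allow any i.i.d. random quantile functions in (1). The structural quantile function and its unobservable empirical version are
$$q_{SE}(u)=\mathbf E\,q_1(u),\qquad \bar q_m(u)=\frac1m\sum_{i=1}^mq_i(u).$$

Fix a level $\alpha$, an interval $J=[\alpha-r,\alpha+r]\subset(0,1)$ with $r>0$, and positive constants $V,M,L$. Put $\sigma^2=\alpha(1-\alpha)$ and $\|Z\|=(\mathbf EZ^2)^{1/2}$. The first two assumptions concern the individual curves.

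**B1.** $\mathbf{Var}\,q_1(\alpha)\le V$ and $\int_0^1\|q_1(u)-q_1(\alpha)\|^2du\le M^2$.

**B2($\gamma$)**, for $0<\gamma\le3/2$. There is a random variable $D$, determined by $q_1$, such that $\|D\|\le M$ and
$$\|q_1(u)-q_1(\alpha)-(u-\alpha)D\|\le M|u-\alpha|^\gamma,\qquad u\in J.$$

Higher smoothness is required only of the mean curve, in one of two forms.

**B3($s$)**, for an integer $s\ge2$. The derivative $q_{SE}^{(s-1)}$ exists and is $L$-Lipschitz on $J$.

**B4($\rho$)**, for $\rho>1$. The function $q_{SE}-q_{SE}(\alpha)$ has a holomorphic extension, bounded by $L$, to the open ellipse $\mathcal E_\rho$ with foci $0,1$ and sum of semi-axes $\rho/2$.

Let $\mathcal P_s$ be the class of laws of $q_1$ satisfying B1, B2($3/2$) and B3($s$). Let $\mathcal A_\rho$ be the class satisfying B1, B2($3/2$) and B4($\rho$).

In the setting of the proof in [12], $q_1(\alpha)$ has finite variance, and the densities are uniformly bounded below on their supporting intervals, with three uniformly bounded derivatives. Such a law belongs to $\mathcal P_4$ for suitable constants.

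## 3. The corrected quantile normalization method

Quantile normalization returns the values $\overline{\hat q}_j=m^{-1}\sum_iX_{i,j:n}$. The $j$th uniform order statistic has density
$$b_j(u)=n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j},$$
so $\mathbf E\,\overline{\hat q}_j=\int_0^1b_jq_{SE}$. For smooth $q_{SE}$ and $j/n\to\alpha$, this differs from $q_{SE}(j/(n+1))$ by $\sigma^2q_{SE}''(\alpha)/(2n)+o(1/n)$; see [7]. Going beyond $m=o(n^2)$ therefore requires, in general, a modified estimator.

Any polynomial $K$ of degree less than $n$ has a unique expansion $K=\sum_jw_jb_j$. Define
$$T_i=\sum_{j=1}^nw_jX_{i,j:n},\qquad \tilde q(\alpha)=\frac1m\sum_{i=1}^mT_i=\sum_{j=1}^nw_j\,\overline{\hat q}_j. \tag{2}$$
This uses only the output of quantile normalization, and $\mathbf E\,\tilde q(\alpha)=\int_0^1Kq_{SE}$.

We choose $K$ close to a band-limited kernel centered at $\alpha$. Write $\hat\kappa(\xi)=\int\kappa(x)e^{-\mathrm i\xi x}dx$. A real Schwartz function $\kappa$ is *admissible* if $\int\kappa=1$ and $\hat\kappa$ has compact support in $(-1,1)$. For an integer $k\ge1$, set
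$$\kappa_k(u)=\frac k\sigma\,\kappa\Big(\frac{k(u-\alpha)}\sigma\Big).$$
A sequence of functions on $[0,1]$, indexed by $k$, is *negligible* if each of its derivatives, including that of order zero, is uniformly $O(k^{-N})$ for every $N$. A *polynomial version* of $\kappa$ is a sequence of real polynomials $K_k$ of degree at most $k$ such that $\int_0^1K_k=1$ and $K_k-\kappa_k$ is negligible. It is *$a$-reproducing* if $\int_0^1K_kP=P(\alpha)$ for all polynomials $P$ of degree at most $ak$.

**Lemma 1.** *Every admissible $\kappa$ has a polynomial version. If $\hat\kappa=1$ on $[-a',a']$ and $0<a<a'<1$, the version can be chosen $a$-reproducing.*

From now on $K=K_k$ in (2).

**Theorem 1.** *Assume B1 and B2($\gamma$). Fix $0<a<1$ and $0<c<\gamma$. Use an $a$-reproducing version from Lemma 1, with $k=\lfloor\sqrt{cn\log n}\rfloor$. Let $m,n\to\infty$, and suppose that either*

*(i) B3($s$) holds and $m=o((n\log n)^s)$, or*

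*(ii) B4($\rho$) holds and $\limsup\,(\log m)/\sqrt{n\log n}<2a\sqrt c\,\log\rho$.*

*Then, uniformly over the laws satisfying these assumptions,*
$$m\,\mathbf E\big(\tilde q(\alpha)-\bar q_m(\alpha)\big)^2\to0. \tag{3}$$
*If a fixed law satisfies the assumptions at levels $\alpha_1,\dots,\alpha_p$, then*
$$\sqrt m\,\big(\tilde q(\alpha_l)-q_{SE}(\alpha_l)\big)_{l\le p}\xrightarrow{\ \mathcal D\ }\mathcal N_p(\mathbf 0,\boldsymbol\Sigma),\qquad \Sigma_{l,l'}=\mathbf{Cov}\big(q_1(\alpha_l),q_1(\alpha_{l'})\big),$$
*and the sample covariance matrix of the corresponding $T_i$ estimates $\boldsymbol\Sigma$ consistently.*

The covariance is the one in [12], and the data need not be bounded. Under the smoothness used there, $m=o(n^2)$ is replaced by $m=o((n\log n)^4)$. The weights do not depend on $s$.

The theorem rests on the following bound for the noise within one array.

**Proposition 1.** *Fix a polynomial version of an admissible kernel. If $k^2/n\to\infty$ and $k=o(n)$, then, uniformly under B1 and B2($\gamma$),*
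$$\|T_1-q_1(\alpha)\|^2\le\frac Cn+n^{-\gamma}\exp\Big((1+o(1))\frac{k^2}n\Big). \tag{4}$$

Order statistics near level $\alpha$ share a fluctuation of variance $O(1/n)$. The correction does not amplify it, because the weights sum to one. It amplifies their increments over windows of width about $n^{-1/2}$, which for smooth curves have variance of order $n^{-3/2}$.

## 4. Optimality of the corrected method

Infima below are over all measurable functions $\hat q$ of the data. Define
$$\Lambda=\tfrac32\log n+\log^+(m/n^s),\qquad \mathcal K_s=\frac4\pi\sum_{l\ge0}\frac{(-1)^{l(s+1)}}{(2l+1)^{s+1}},$$
where $\log^+x=\max(\log x,0)$. For example, $\mathcal K_2=\pi^2/8$.

**Theorem 2.** *Let $s\ge2$ be an integer, and let $m,n\to\infty$ with $\log m=o(n)$. Then*
$$\inf_{\hat q}\sup_{\mathcal P_s}\mathbf E\big(\hat q-q_{SE}(\alpha)\big)^2=(1+o(1))\left[\frac Vm+\mathcal K_s^2L^2\Big(\frac{\alpha(1-\alpha)}{n\Lambda}\Big)^s\right]. \tag{5}$$
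*For every $\eta>0$, an estimator of the form (2) asymptotically attains this risk within a factor $1+\eta$. The lower bound already holds on the submodel with unknown $F$ and Gaussian shifts $H_i(x)=x+\theta_i$.*

In particular, if $m/(n\log n)^s\to\lambda\in[0,\infty)$, then $m$ times the minimax risk tends to
$$V+\lambda\,\mathcal K_s^2L^2\big(\tfrac23\alpha(1-\alpha)\big)^s .$$
The second term is the exact price of not observing the curves at the boundary of Theorem 1(i). For analytic targets the transition is abrupt.

**Theorem 3.** *Let $\rho>1$ and $m,n\to\infty$.*

*(i) If $\limsup\,(\log m)/\sqrt{n\log n}<\sqrt6\,\log\rho$, an estimator of the form (2) satisfies (3) uniformly over $\mathcal A_\rho$.*

*(ii) If $\liminf\,(\log m)/\sqrt{n\log n}>\sqrt6\,\log\rho$ and $\log m=o(n)$, there is $\delta>0$ such that*
$$\liminf\ \inf_{\hat q}\sup_{\mathcal A_\rho}\mathbf P\big(\sqrt m\,|\hat q-q_{SE}(\alpha)|\ge n^\delta\big)\ge\tfrac12 .$$

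Both lower bounds come from one construction. Let $v$ be a real polynomial, positive on $(0,1)$, with simple zeros at $0$ and $1$. We call the solution of
$$F'=v(F),\qquad F(0)=\alpha,$$
a *template*. It is a distribution function with density $f=v(F)$ and exponential tails. Its Fisher information for location is $I=\int_0^1v'^2$. We write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Proposition 2.** *Fix a template $F$ and a real trigonometric polynomial $\psi$ with $\psi(x+\pi)=-\psi(x)$. Let the positive sequences $\nu,\epsilon,\tau$ satisfy*
$$\nu^2/n\to\infty,\qquad \nu=o(n),\qquad \epsilon=O(\nu^{-2}),\qquad n\tau^2\to\infty .$$
*Put $t=\nu/(nI)$ and $h(y)=\epsilon\,e^{-y^2/(2t^2)}\psi(\nu y)$. For large $n$, $F_\pm=F\pm h$ are distribution functions. Let $P_\pm$ be the law of $(\theta+Y_1,\dots,\theta+Y_n)$, where $\theta\sim\mathcal N(0,\tau^2)$ and $Y_1,\dots,Y_n\sim F_\pm$ are all independent. Then*
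$$d_H^2(P_+,P_-)\le\epsilon^2n^{3/2}\exp\Big(-(1+o(1))\frac{\nu^2}{nI}\Big). \tag{6}$$

The frequency $\nu$ corresponds to the polynomial degree $k=\sigma\nu/f(0)$. Thus the exponents in (4) and (6) match when $f(0)^2/I=\sigma^2$. This equality holds for the asymmetric Laplace law, whose maximum likelihood location estimator is the sample $\alpha$-quantile. We shall approximate that law by templates.

## 5. Conclusions

A deterministic reweighting of the output of quantile normalization extends the Gaussian limit of [12] far beyond $m=o(n^2)$. For $\log m=o(n)$, such reweightings reach the exact minimax constant on $\mathcal P_s$ and the sharp threshold for $\sqrt m$-consistency on $\mathcal A_\rho$.

The results are asymptotic and concern fixed interior levels. We do not claim that the constants are optimal under B2($\gamma$) with $\gamma<3/2$, and we do not treat $\log m$ of order $n$ or larger.

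## Appendix A

Constants $C$ and remainder terms may depend on the fixed parameters, kernel and template, but not on the law within the class. The integer $N$ is arbitrarily large. Let $\mathcal L_l$ be the orthonormal Legendre polynomials on $[0,1]$. We use three classical facts.

**(F1)** (Derriennic [8]; see also [5, Lemma 4.1].) On $L^2(0,1)$, the operator $\mathcal BP=n^{-1}\sum_j\langle P,b_j\rangle b_j$ satisfies
$$\mathcal B\mathcal L_l=\lambda_l\mathcal L_l,\qquad \lambda_l=\prod_{j=1}^l\frac{n-j}{n+j},\qquad 0\le l<n.$$

**(F2)** (Favard, Krein, Sz.-Nagy; see [2,16].) There is a real $\Phi\in L^1(\mathbb R)$ with $\|\Phi\|_1=\mathcal K_s$ and $\hat\Phi(\xi)=(\mathrm i\xi)^{-s}$ for $|\xi|\ge1$. The Euler spline, that is, the $s$th periodic primitive of $\operatorname{sign}\sin x$ with mean zero, has maximum $\mathcal K_s$.

**(F3)** (Bernstein, Markov; see [2,9].) A holomorphic function bounded by $L$ on $\mathcal E_\rho$ is within $2L\rho^{-d}/(\rho-1)$ of a polynomial of degree at most $d$ on $[0,1]$. A polynomial of degree at most $d$ bounded by $1$ on $[0,1]$ is bounded by $\rho^d$ on $\mathcal E_\rho$, and its derivative is bounded by $2d^2$ on $[0,1]$.

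A *cutoff* is a smooth real function $\chi$, compactly supported in $(0,1)$ and equal to $1$ near $\alpha$.

**Lemma A.1.** *Let $\zeta$ be smooth and real near $\alpha$, and let $\beta>0$ satisfy $\beta\sigma|\zeta'(\alpha)|<1$. For a cutoff with sufficiently small support, the difference between $\chi e^{\mathrm i\xi\zeta}$ and its Chebyshev sum of degree $k$ is negligible, uniformly in $|\xi|\le\beta k$.*

**Proof.** Put $u=(1-\cos x)/2$, so that $du/dx=\sqrt{u(1-u)}$. The Chebyshev coefficient of index $l>k$ is a sum of two integrals with phases $l[(\xi/l)\zeta(u(x))\pm x]$. On a small support, the bracket has first derivative bounded away from zero and all derivatives bounded, uniformly in $|\xi/l|\le\beta$. Repeated integration by parts shows that the coefficient is $O(l^{-N})$. Summing over $l>k$ and using Markov's inequality gives the claim. □

**Proof of Lemma 1.** We have
$$\kappa_k(u)=\frac1{2\pi}\int\hat\kappa(\sigma\xi/k)e^{\mathrm i\xi(u-\alpha)}d\xi,$$
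and $(1-\chi)\kappa_k$ is negligible. Lemma A.1 with $\zeta(u)=u-\alpha$ gives real polynomials $K_k^0$ of degree at most $k$ with $K_k^0-\kappa_k$ negligible. Adding a negligible constant makes their integral equal to one.

For the second claim, let $x(u)=\arccos(1-2u)$ and $P(u)=\cos(lx(u))$, with $l\le ak$. Then
$$\int\kappa_k\chi P-P(\alpha)=\frac1{2\pi}\int\big(\hat\kappa(-\sigma\xi/k)-1\big)\,\widehat{\chi P}(\xi)\,e^{\mathrm i\xi\alpha}d\xi .$$
Only $|\xi|\ge a'k/\sigma$ contributes. Since $x'(\alpha)=1/\sigma$ and $a<a'$, the phases $\xi[\pm(l/\xi)x(u)-u]$ are uniformly nonstationary on a small support. Hence $\widehat{\chi P}(\xi)=O(|\xi|^{-N})$ in this range, and $\int_0^1K_k^0P=P(\alpha)+O(k^{-N})$.

The Chebyshev coefficients of $\mathcal L_l$ are bounded by $2\sqrt{2l+1}$. Therefore $e_l=\mathcal L_l(\alpha)-\int_0^1K_k^0\mathcal L_l$ is $O(k^{-N})$, uniformly in $l\le ak$. Take $K_k=K_k^0+\sum_{l\le ak}e_l\mathcal L_l$. □

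**Proof of Proposition 1.**

*Step 1: localization of the weights.* Let $P=\sum_jy_jb_j$ have degree at most $d<n$. By (F1), $y_j=n^{-1}\langle\mathcal B^{-1}P,b_j\rangle$, with the inverse taken on polynomials of degree less than $n$. Thus
$$n\sum_jy_j^2=\langle P,\mathcal B^{-1}P\rangle\le\lambda_d^{-1}\int_0^1P^2. \tag{A.1}$$
Put
$$d_j=\frac{j-1}{n-1}-\alpha,\qquad z_j=1+\sqrt n\,|d_j|,\qquad SP=(u-\alpha)P+\frac{u(1-u)}{n-1}P'.$$
Differentiation gives $Sb_j=d_jb_j$. So $S^4K_k=\sum_jd_j^4w_jb_j$, and this polynomial has degree at most $k+4$.

Consider a product of a fixed polynomial in $u$ and a fixed Schwartz function of $k(u-\alpha)$. The operator $S$ maps it to a sum of three such products, with coefficients $O(1/k)$, $O(1/n)$ and $O(k/n)$. All three are $O(k/n)$, because $k\ge\sqrt n$ eventually. Since $K_k-\kappa_k$ is negligible,
$$\int_0^1K_k^2\le Ck,\qquad\int_0^1(S^4K_k)^2\le Ck(k/n)^8.$$
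Applying (A.1) to both polynomials gives $n\sum_jw_j^2z_j^8\le C\lambda_{k+4}^{-1}k(k^2/n)^4$. Moreover $\sum_jz_j^{-2}\le C\sqrt n$, and $-\log\lambda_{k+4}\sim k^2/n$ since $k=o(n)$. By the Cauchy–Schwarz inequality, $W=\sum_j|w_j|z_j^3$ satisfies
$$W^2\le C\lambda_{k+4}^{-1}(k^2/n)^{9/2}=\exp\big((1+o(1))k^2/n\big). \tag{A.2}$$

*Step 2: the nonlinear part.* Let $R(u)=q_1(u)-q_1(\alpha)-(u-\alpha)D$, and let $U_{j:n}$ be the uniform order statistics of the first sample. Since $\sum_jw_j=1$,
$$T_1-q_1(\alpha)=D\sum_jw_j(U_{j:n}-\alpha)+\sum_jw_jR(U_{j:n}). \tag{A.3}$$
The beta moments give $\mathbf E(U_{j:n}-\alpha)^4\le Cn^{-2}z_j^4$. Hence B2 yields
$$\int_J\|R(u)\|^2b_j(u)\,du\le Cn^{-\gamma}z_j^3 .$$
By B1 and B2, the integral outside $J$ is at most $4M^2\sup_{u\notin J}b_j(u)$. If $|d_j|\le r/2$, Hoeffding's inequality bounds this supremum by $ne^{-(n-1)r^2/2}$. Otherwise it is at most $n\le Cn^{-\gamma}z_j^6$. In all cases $\|R(U_{j:n})\|\le Cn^{-\gamma/2}z_j^3$. The last sum in (A.3) therefore has norm at most $Cn^{-\gamma/2}W$.

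*Step 3: the linear part.* Let $U_j^\circ=U_{j:n}-\mathbf EU_{j:n}$, and choose $j_0$ with $|d_{j_0}|\le1/n$. The beta law of a sum of spacings gives
$$\|U_j^\circ-U_{j_0}^\circ\|^2\le|j-j_0|/n^2\le n^{-3/2}z_j.$$
Using $\sum_jw_j=1$ again,
$$\sum_jw_j(U_{j:n}-\alpha)=\int_0^1(u-\alpha)K_k(u)\,du+U_{j_0}^\circ+\sum_jw_j(U_j^\circ-U_{j_0}^\circ).$$
This has norm at most $C/k+n^{-1/2}+n^{-3/4}W$, and it is independent of $D$. Since $\gamma\le3/2$, we obtain $\|T_1-q_1(\alpha)\|\le Cn^{-1/2}+Cn^{-\gamma/2}W$. Now apply (A.2). □

**Proof of Theorem 1.** Write
$$b=\mathbf E\,\tilde q(\alpha)-q_{SE}(\alpha)=\int_0^1K_k\,\big(q_{SE}-q_{SE}(\alpha)\big).$$
Under B3, let $Q$ equal $q_{SE}-q_{SE}(\alpha)$ on $J$. Continue it to $\mathbb R$ by its Taylor polynomials of degree $s-1$ at the endpoints, so that $\|Q^{(s)}\|_\infty\le L$. By B2, $|Q|\le2M$ on $J$. Its intermediate derivatives are therefore uniformly bounded there, and $|Q(u)|\le C(1+|u|)^s$. Also $\int_0^1|q_{SE}-q_{SE}(\alpha)|\le M$ by B1. The rapid decay of $\kappa$ now gives
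$$b=\int_{\mathbb R}\kappa(x)\,Q(\alpha+\sigma x/k)\,dx+O(k^{-N}). \tag{A.4}$$
This holds for any polynomial version of any admissible kernel.

In case (i), $\hat\kappa=1$ near zero, so all moments of $\kappa$ of positive order vanish. Taylor's formula gives $b=O(k^{-s})$. In case (ii), reproduction, (F3) and $\int_0^1|K_k|\le C$ give $b=O(\rho^{-ak})$. In both cases $mb^2\to0$. By independence of the arrays and Proposition 1,
$$m\,\mathbf E\big(\tilde q(\alpha)-\bar q_m(\alpha)\big)^2\le\|T_1-q_1(\alpha)\|^2+mb^2\le C/n+n^{c-\gamma+o(1)}+mb^2\to0 .$$
The Gaussian limit follows from the central limit theorem for $(\bar q_m(\alpha_l))_{l\le p}$. Finally, $m^{-1}\sum_i(T_i-q_i(\alpha))^2\to0$ in mean at each level. The law of large numbers and the Cauchy–Schwarz inequality then give consistency of the sample covariance. □

**Proof of Proposition 2.** Let $\Gamma_\theta(z)$ be the flow of $z'=v(z)$. For $z$ in any fixed disc and sufficiently small complex $\theta$, it is holomorphic and bounded. The identity $F(y+\theta)=\Gamma_\theta(F(y))$ therefore extends $F$ to a bounded holomorphic function on a horizontal strip. There $f=e^\ell$, with $\ell'=v'(F)$ bounded. Each higher derivative of $\ell$ is bounded on a smaller strip, and $1/f(y)\le Ce^{C|y|}$ on $\mathbb R$.

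Put $g(z)=e^{-z^2/(2t^2)}$. Note that $t\to0$ and $\nu t=nIt^2\to\infty$. It follows that $|h'|/f\le C\epsilon\nu\to0$, so $F_\pm$ are distribution functions with positive densities.

*Step 1: reduction to a quadratic norm.* Let $\phi$ be the $\mathcal N(0,\tau^2)$ density and $p_\pm$ the densities of $P_\pm$. Set $p_0(x)=\int\phi(\theta)\prod_jf(x_j-\theta)\,d\theta$. Since $n\epsilon^2\nu^2\to0$, the arithmetic–geometric mean inequality gives
$$p_++p_-\ge2(1-C\epsilon^2\nu^2)^{n/2}p_0\ge p_0$$
for large $n$. Consequently
$$d_H^2(P_+,P_-)\le\int(p_+-p_-)^2/p_0. \tag{A.5}$$

*Step 2: a complex translation.* Let $e(z,x)=\epsilon[g'(z)\psi(x)+\nu g(z)\psi'(x)]$. Then $h'(y)=e(y,\nu y)$ and $-h'(y)=e(y,\nu y+\pi)$. Consider the finite Fourier expansion
$$G(\theta,\beta;x)=\prod_j\big[f(x_j-\theta)+e(x_j-\theta,\nu x_j+\beta)\big]-\prod_jf(x_j-\theta)=\sum_lG_l(\theta;x)e^{\mathrm il\beta}.$$
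Taking $\beta=-\nu\theta$ and $\beta=\pi-\nu\theta$ gives
$$p_+-p_-=2\sum_{l\text{ odd}}c_l,\qquad c_l(x)=\int\phi(\theta)G_l(\theta;x)e^{-\mathrm il\nu\theta}d\theta,\qquad c_{-l}=\overline{c_l}.$$
For $l>0$, move the contour to $\mathbb R-\mathrm it$. This is allowed because $G_l$ is bounded and holomorphic in $\theta$ on the strip, and $\phi$ has Gaussian decay. We have $|\phi(\theta-\mathrm it)|=\phi(\theta)e^{t^2/(2\tau^2)}$. The Cauchy–Schwarz inequality gives
$$\frac{|c_l(x)|^2}{p_0(x)}\le e^{-2l\nu t+t^2/\tau^2}\int\phi(\theta)\frac{|G_l(\theta-\mathrm it;x)|^2}{\prod_jf(x_j-\theta)}\,d\theta .$$
Bound $|G_l|^2$ by the average of $|G|^2$ over $\beta$, and integrate in $y_j=x_j-\theta$. This yields
$$\int\frac{|c_l|^2}{p_0}\le e^{-2l\nu t+t^2/\tau^2}\sup_{\beta\in\mathbb R}\big\|(f_t+e_\beta)^{\otimes n}-f_t^{\otimes n}\big\|_*^2. \tag{A.6}$$
Here $\|\cdot\|_*$ is the norm of $L^2(dy/f)$ or of its tensor power, and
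$$f_t(y)=f(y+\mathrm it),\qquad e_\beta(y)=\frac d{dy}\big[\epsilon\,g(y+\mathrm it)\psi(\nu y+\beta)\big].$$

*Step 3: the tensor norm.* Taylor's formula and $-\int f\ell''=I$ give
$$\|f_t\|_*^2=\int f\exp\big(-t^2\ell''+O(t^3)\big)=1+It^2+O(t^3).$$
We have $|g(y+\mathrm it)|=e^{1/2}g(y)$ and $(f_t/f)'=O(t)$. Direct integration for the first bound below, and integration by parts for the second, give
$$\|e_\beta\|_*^2\le C\epsilon^2\nu^2t,\qquad|\langle e_\beta,f_t\rangle_*|\le C\epsilon t^2 .$$
Write $e_\beta=\omega f_t+e^\perp$ with $e^\perp\perp f_t$, and let $\varrho=\|e^\perp\|_*^2/\|f_t\|_*^2$. Since $nt=\nu/I$, we have $n\varrho\le C\epsilon^2\nu^3\to0$ and $n|\omega|\le C\epsilon\nu\to0$, uniformly in $\beta$. By orthogonality, the squared norm in (A.6) equals
$$\|f_t\|_*^{2n}\Big[(|1+\omega|^2+\varrho)^n-|1+\omega|^{2n}+|(1+\omega)^n-1|^2\Big]\le C\epsilon^2\nu^3e^{(1+o(1))\nu t}.$$
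Also $t^2/\tau^2=o(\nu t)$. Summing over $l$ by Minkowski's inequality in (A.5), we obtain
$$d_H^2(P_+,P_-)\le C\epsilon^2\nu^3e^{-(1+o(1))\nu t}.$$
Since $\nu^3=n^{3/2}(I\nu t)^{3/2}$, this is (6). □

Two more lemmas provide the constants in Theorem 2.

**Lemma A.2.** *For every $\eta>0$ there is an admissible $\kappa$ such that*
$$\Big|\int\kappa Q-Q(0)\Big|\le(\mathcal K_s+\eta)\|Q^{(s)}\|_\infty$$
*whenever $Q^{(s-1)}$ is Lipschitz on $\mathbb R$.*

**Proof.** Choose a real even $\chi_0\in C_c^\infty(-1,1)$ equal to $1$ near zero, and define $\hat\Psi=(1-\chi_0)(\mathrm i\xi)^{-s}$. Then $\Psi\in L^1$, because $\hat\Psi$ and $\hat\Psi'$ belong to $L^2$. With $\Phi$ from (F2), the integrable function $\Phi-\Psi$ has spectrum in $[-1,1]$, so all its derivatives are bounded. Dilate it slightly, and multiply by a slowly varying band-limited Schwartz function equal to $1$ at zero. This gives a real Schwartz function $\Xi$, with compact spectrum in $(-1,1)$, such that $\|\Phi-\Psi-\Xi\|_1\le\eta$.

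Set $\hat\kappa=\chi_0-(\mathrm i\xi)^s\hat\Xi$. Then $\kappa$ is admissible and $\delta_0-\kappa=(\Psi+\Xi)^{(s)}$ as distributions. Therefore
$$Q(0)-\int\kappa Q=(-1)^s\int(\Psi+\Xi)Q^{(s)}.$$
For compactly supported $Q$, this follows by mollification. For general $Q$, apply it to $Q(x)\chi_0(x/A)$, whose $s$th derivative is bounded uniformly in $A\ge1$, and let $A\to\infty$. Finally, $\|\Psi+\Xi\|_1\le\mathcal K_s+\eta$. □

**Lemma A.3.** *For every $\eta>0$ there is a template with $f(0)^2/I\ge\sigma^2/(1+\eta)$. Its quantile function $q$ can be taken arbitrarily small in $L^2(0,1)$ and in $C^s(J)$.*

**Proof.** The function $v_*(u)=\min\{(1-\alpha)u,\alpha(1-u)\}$ satisfies $v_*(\alpha)=\int_0^1v_*'^2=\sigma^2$. Its Bernstein polynomials of order at least two define templates. They converge uniformly to $v_*$, and their derivatives converge boundedly to $v_*'$ away from $\alpha$. Hence $v(\alpha)^2/\int_0^1v'^2\to\sigma^2$ along this sequence. Multiplying $v$ by a large constant preserves the ratio and divides $q(u)=\int_\alpha^u1/v$ by that constant. □

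**Proof of Theorem 2.** Fix $0<\eta<1/2$.

*Upper bound.* Use a polynomial version of the kernel in Lemma A.2, with $k=\lfloor\sqrt{(1-\eta)n\Lambda}\rfloor$. Since $\Lambda\to\infty$ and $\Lambda=o(n)$, Proposition 1 applies. As $e^\Lambda=n^{3/2}\max(1,mn^{-s})$, it gives
$$\frac{\|T_1-q_1(\alpha)\|^2}m\le\frac C{mn}+\max(m^{-1},n^{-s})\,e^{-(\eta+o(1))\Lambda}=o\big(m^{-1}+(n\Lambda)^{-s}\big).$$
Thus $\mathbf{Var}\,\tilde q(\alpha)\le(1+\eta)V/m+o(m^{-1}+(n\Lambda)^{-s})$. By (A.4) and Lemma A.2,
$$|b|\le(\mathcal K_s+\eta+o(1))\,L\,(\sigma/k)^s .$$
Adding variance and squared bias, and letting $\eta\downarrow0$, proves the upper bound.

*The alternatives.* Take a template from Lemma A.3 with $\int_0^1q^2\le M^2/4$, and with $|q'|,|q''|\le M/2$ and $|q^{(s)}|\le\eta L$ on $J$. By (F2), a Fejér mean $\psi$ of a translated Euler spline satisfies
$$\psi(x+\pi)=-\psi(x),\qquad\|\psi^{(s)}\|_\infty\le1,\qquad\psi(0)\ge\mathcal K_s-\eta .$$
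Apply Proposition 2 with
$$\tau^2=V,\qquad\nu^2=(1+\eta)nI\Lambda,\qquad\epsilon=(1-2\eta)Lf(0)^{s+1}\nu^{-s}.$$
It gives
$$m\,d_H^2(P_+,P_-)\le Cmn^{3/2-s}e^{-(1+\eta+o(1))\Lambda}\to0. \tag{A.7}$$
Let $q_\pm=F_\pm^{-1}$. Consider the models $q_i=\theta_i+q_\pm$, where $\theta_i\sim\mathcal N(\mu,V)$ and $\mu\in\mathbb R$.

*Membership in $\mathcal P_s$.* Because $\nu t\to\infty$, we have, uniformly in $y$,
$$h^{(l)}(y)=o(1)\quad(l<s),\qquad h^{(s)}(y)=\epsilon\nu^sg(y)\psi^{(s)}(\nu y)+o(1).$$
In the formula for the $s$th derivative of $F_\pm^{-1}$, the derivative $F_\pm^{(s)}$ occurs only in the term $-F_\pm^{(s)}/(F_\pm')^{s+1}$. Hence $q_\pm\to q$ in $C^{s-1}(J)$ and, uniformly on $J$,
$$q_\pm^{(s)}=q^{(s)}\mp\big(h^{(s)}/f^{s+1}\big)\circ q_\pm+o(1).$$
Since $t\to0$, we have $\sup g/f^{s+1}\to f(0)^{-s-1}$. Thus $|q_\pm^{(s)}|\le(1-\eta)L+o(1)$, which gives B3.

On $J$, the function $(q_\pm-q)'$ tends uniformly to zero and has a uniformly bounded derivative. Its Hölder seminorm of order $1/2$ therefore tends to zero. This gives B2($3/2$) with $D=q_\pm'(\alpha)$. B1 follows from $F_\pm'/f\to1$ uniformly and $q_\pm(\alpha)\to0$. So for large $n$ all these models belong to $\mathcal P_s$, whatever $\mu$ is.

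*Separation.* Since $h'\to0$ uniformly, solving $F_\pm(y)=\alpha$ gives $q_\pm(\alpha)\sim\mp h(0)/f(0)$. The half-distance $B=|q_+(\alpha)-q_-(\alpha)|/2$ thus satisfies
$$B\ge(1+o(1))(1-2\eta)(\mathcal K_s-\eta)L\Big(\frac{\sigma^2}{(1+\eta)^2n\Lambda}\Big)^{s/2}. \tag{A.8}$$

*The Bayes risk.* Give $\mu$ a standard normal prior, and let $\mathbf Q_\pm$ be the joint laws of $\mu$ and the data. By translation invariance and (A.7), their total variation distance $\delta_n\le\sqrt m\,d_H(P_+,P_-)$ tends to zero. For an estimator $\hat q$, put $Z=\hat q-\mu-(q_+(\alpha)+q_-(\alpha))/2$. Averaging over the two signs shows that, for every $A>0$, its maximal risk is at least
$$\int(Z^2+B^2)\,d(\mathbf Q_+\wedge\mathbf Q_-)\ge(1-\delta_n)B^2+\mathbf E_{\mathbf Q_+}\min(Z^2,A/m)-\delta_nA/m .$$
Under the sign $+$, given the data and all the $\theta_i$, the variable $\mu$ is normal with variance $V/(m+V)$. The expected truncated square of a normal variable with given variance is smallest when its mean is zero. The maximal risk is therefore at least
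$$(1-\delta_n)B^2+m^{-1}\big[\mathbf E\min(VZ_0^2,A)-o(1)\big],\qquad Z_0\sim\mathcal N(0,1),$$
with a remainder that does not depend on $\hat q$. Use (A.8), and then let $A\to\infty$ and $\eta\downarrow0$. □

**Proof of Theorem 3.** Part (i) is Theorem 1(ii) with $\gamma=3/2$, $a$ close to $1$ and $c$ close to $3/2$.

For (ii), fix a small $\eta>0$ and a template from Lemma A.3. Apply Proposition 2 with
$$\psi=\cos,\qquad\nu^2=\tfrac32(1+\eta)nI\log n,\qquad\epsilon=n^{\eta/2}m^{-1/2},\qquad\tau^{-2}=\sqrt{n\log m}.$$
Its conditions hold because $\epsilon=O(n^{-N})$ for every $N$ and $\log m=o(n)$. We obtain
$$m\,d_H^2(P_+,P_-)\le n^{-\eta/2+o(1)}\to0. \tag{A.9}$$
We now turn these two shift models into analytic ones.

*Step 1: a polynomial perturbation.* The function $h_0=h/\epsilon$ is the characteristic function of the equal mixture of $\mathcal N(\pm\nu,t^{-2})$. Since $\nu t=\frac32(1+\eta)\log n$, every absolute moment of this mixture over $|\xi|>(1+\eta)\nu$ is $O(n^{-N})$. Apply Lemma A.1 with $\zeta=q$, for which $\zeta'(\alpha)=1/f(0)$, and with
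$$k=\lceil(1+2\eta)\sigma\nu/f(0)\rceil\le(1+2\eta)(1+\eta)\sqrt{\tfrac32n\log n}+1 .$$
It gives a real polynomial $P$ of degree at most $k$ such that $P-\chi\cdot(h_0\circ q)$ is negligible. After subtracting a negligible affine function, we may assume $P(0)=P(1)=0$. The Gaussian decay of $h_0$ and the bound $1/f(y)\le Ce^{C|y|}$ allow us to remove the cutoff:
$$\|P-h_0\circ q\|_{C^1(0,1)}=O(n^{-N}). \tag{A.10}$$
In particular, $P(\alpha)\to1$, and $|P|\le2$ on $[0,1]$ for large $n$. If $\eta$ is small enough, (F3) and the assumption on $m$ give
$$\sup_{\mathcal E_\rho}\epsilon|P|\le2n^{\eta/2}m^{-1/2}\rho^k\to0. \tag{A.11}$$

*Step 2: the analytic models.* By Markov's inequality, $u\mapsto u\mp\epsilon P(u)$ is an increasing bijection of $[0,1]$ for large $n$. Let the $\theta_i$ be i.i.d. $\mathcal N(0,\tau^2)$, put $\theta_i'=\theta_i\mathbf 1\{|\theta_i|\le\theta_0\}$, and define
$$q_i^\pm(u)=c_0\,\Gamma_{\theta_i'}\big(u\mp\epsilon P(u)\big).$$
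By (A.11), for a small fixed $\theta_0>0$ these increasing functions are holomorphic and bounded by $Cc_0$ on $\mathcal E_\rho$. For a small fixed $c_0>0$, Cauchy's estimates show that both laws belong to $\mathcal A_\rho$.

For real $|\theta|\le\theta_0$, we have $\partial_z\Gamma_\theta\ge\exp(-\theta_0\max_{[0,1]}|v'|)$ on $[0,1]$. The two values of $q_{SE}(\alpha)$ therefore differ by at least $\epsilon/C$.

*Step 3: indistinguishability.* If $Y\sim F_\pm$, then $F(Y)$ has density $1\pm\epsilon(h_0\circ q)'$ on $(0,1)$. If $U$ is uniform, $U\mp\epsilon P(U)$ has density $1\pm\epsilon P'+O(\epsilon^2k^4)$. Both densities exceed $1/2$ for large $n$, and by (A.10) they differ by $O(\epsilon n^{-N})$. The squared Hellinger distance between the laws of $mn$ independent copies of these variables is thus $O(mn\epsilon^2n^{-2N})=o(1)$. Moreover,
$$\mathbf P(\theta_i'\ne\theta_i\text{ for some }i)\le2m\exp\big(-\tfrac12\theta_0^2\sqrt{n\log m}\big)\to0 .$$
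Recall that $\Gamma_\theta(F(Y))=F(\theta+Y)$. Up to $o(1)$ in total variation, the data from the two analytic models are therefore obtained by applying $c_0F$ to each coordinate of data with laws $P_\pm^{\otimes m}$. By (A.9), the total variation distance between the two models tends to zero.

For large $n$, their targets differ by more than $2n^{\eta/4}m^{-1/2}$. For any estimator, the two probabilities of an error of at least $n^{\eta/4}m^{-1/2}$ thus have sum at least $1-o(1)$. This proves (ii) with $\delta=\eta/4$. □

## References

[1] M. Agueh, G. Carlier, Barycenters in the Wasserstein space, SIAM J. Math. Anal. 43 (2011) 904–924.

[2] N.I. Akhiezer, Theory of Approximation, Ungar, New York, 1956.

[3] J. Bigot, R. Gouet, T. Klein, A. López, Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line, Electron. J. Stat. 12 (2018) 2253–2289.

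[4] B.M. Bolstad, R.A. Irizarry, M. Åstrand, T.P. Speed, A comparison of normalization methods for high density oligonucleotide array data based on variance and bias, Bioinformatics 19 (2003) 185–193.

[5] N. Bourarach, G. Heck, V. Patilea, Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes, arXiv:2612.35086 (2026).

[6] C. Butucea, A.B. Tsybakov, Sharp optimality for density deconvolution with dominating bias, arXiv:math/0409471 (2004).

[7] H.A. David, H.N. Nagaraja, Order Statistics, third ed., Wiley, New Jersey, 2003.

[8] M.M. Derriennic, Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés, J. Approx. Theory 31 (1981) 325–343.

[9] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, Berlin, 1993.

[10] J.-F. Dupuy, J.-M. Loubes, E. Maza, Non parametric estimation of the structural expectation of a stochastic increasing function, Statist. Comput. 21 (2011) 121–136.

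[11] J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems, Ann. Statist. 19 (1991) 1257–1272.

[12] S. Gallón, J.-M. Loubes, E. Maza, Statistical properties of the quantile normalization method for density curve alignment, Math. Biosci. 242 (2013) 129–142.

[13] J.R.M. Hosking, L-moments: analysis and estimation of distributions using linear combinations of order statistics, J. R. Statist. Soc. Ser. B 52 (1990) 105–124.

[14] V.M. Panaretos, Y. Zemel, Amplitude and phase variation of point processes, Ann. Statist. 44 (2016) 771–812.

[15] J. Peng, F. Stijven, L. Wang, P.B. Gilbert, Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling, arXiv:2606.10096 (2026).

[16] B. Sz.-Nagy, Über gewisse Extremalfragen bei transformierten trigonometrischen Entwicklungen. II. Nichtperiodischer Fall, Ber. Sächs. Akad. Wiss. Leipzig 91 (1939) 3–24.

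[17] R.K. Vinayak, W. Kong, G. Valiant, S. Kakade, Maximum likelihood estimation for learning populations of parameters, in: Proceedings of the 36th International Conference on Machine Learning, 2019.
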